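# Simultaneous Inference for Hyperbolic Quantile Efficiency Estimators: Sharp Worst-Case Limits on the Number of Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wheelock and Wilson proved that the hyperbolic α-quantile efficiency estimator is asymptotically normal at a single firm when the number $d$ of inputs and outputs is fixed. This paper extends that result to many firms and growing $d$, assuming only iid sampling and continuous marginal distributions. Errors are measured on the probability scale, and the law of the largest error is compared with its Gaussian counterpart in the stop-loss distance. In the worst case over distributions and collections of firms, and for $d$ between a constant and $n$, this distance has exact order $d^{3/4}\{\log(en/d)\}^{1/2}n^{-1/4}$. It therefore vanishes if and only if $d^3\log^2n=o(n)$. For the counts that govern order-statistic confidence intervals, the exact order is $d\log(en/d)/\sqrt n$. The critical value for bands over all orders α can be estimated by a bootstrap if $d\log n=o(\sqrt n)$, and in the worst case by no method if $d/(\sqrt n\log^2n)\to\infty$. For the $n$ observed firms and a fixed α, joint normality and asymptotically exact bootstrap intervals hold with no restriction on $d$.

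*JEL* classification nos.: C12, C14, D24. Keywords: efficiency, quantile estimation, simultaneous inference, curse of dimensionality.

## 1 Introduction

An efficiency study seldom ends with one number. It typically reports a score for every bank, hospital or office, and then draws attention to the best and the worst. Because these units are chosen after the scores have been seen, conclusions about them depend on the joint distribution of all the estimation errors.

Non-parametric estimators of the full production frontier are poorly suited to this task when the number $d$ of inputs and outputs is large. The free disposal hull estimator, for example, converges at rate $n^{-1/d}$ (Park et al., 2000). Aragon et al. (2005) and Daouia and Simar (2007) replaced the full frontier with conditional quantiles. Wheelock and Wilson (2008), hereafter WW, introduced an unconditional, hyperbolic version. Their main result (their Theorem 4.3) is that the estimator is root-$n$ consistent and asymptotically normal in any fixed dimension.

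That result concerns one firm at a time. Daouia et al. (2017) developed the theory further by reducing each score to a univariate quantile, which also yields extreme-value limits. Daouia et al. (2008) proved functional convergence for conditional quantile frontiers. In both papers the dimension is fixed.

This paper establishes three things for iid data with continuous marginals. First, the normal approximation of WW holds for the largest error, uniformly over distributions and collections of firms, precisely when $d^3\log^2n=o(n)$. The worst-case approximation error is found up to constants, including its logarithmic factor. Second, intervals formed from order statistics tolerate more dimensions, the precise condition being $d\log n=o(\sqrt n)$. A few logarithmic factors beyond this point, no method estimates the critical value for bands over all orders uniformly well. Third, when only the observed firms are evaluated, at a fixed order, no condition on $d$ is needed.

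The closest tools are the Gaussian approximations for maxima of Chernozhukov et al. (2013, 2014, 2017). Applied on a grid, the bound of Chernozhukov et al. (2022) requires $(d\log n)^5=o(n)$. Sharp approximations over rectangles have recently been given by Chernozhukov et al. (2026) and in arXiv:2612.19649. These results concern sums of independent vectors with a given set of coordinates. The finite-dimensional inequality in Lemma A.1 below is proved from scratch, but it may overlap with that work, and I claim no priority for it. The contributions here are the exact rates for the non-linear frontier estimator and its intervals, the impossibility result, and the dimension-free treatment of firms drawn from the sample itself. The nearest work to the last of these is Lyu and Zhou (2026), on simultaneous bands for the depths of sample points.

Section 2 describes what firm-by-firm theory leaves open, and Section 3 sets out the model. The results are stated in Section 4 and proved in the Appendix. Section 5 discusses their use, and Section 6 concludes.

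## 2 Problems with Firm-by-Firm Inference

Let $\boldsymbol X$ and $\boldsymbol Y$ be vectors of $p$ inputs and $q$ outputs, let $d=p+q$, and let $H(\boldsymbol x,\boldsymbol y)=\Pr(\boldsymbol X\le\boldsymbol x,\boldsymbol Y\ge\boldsymbol y)$. For strictly positive $(\boldsymbol x,\boldsymbol y)$, the hyperbolic α-quantile distance function is

$$\gamma_\alpha(\boldsymbol x,\boldsymbol y)=\sup\{\gamma>0\mid H(\gamma^{-1}\boldsymbol x,\gamma\boldsymbol y)>1-\alpha\}.\tag{2.1}$$

The estimator $\widehat\gamma_{\alpha,n}$ uses the empirical version of $H$. Under assumptions on the density and the frontier, WW show that

$$\sqrt n(\widehat\gamma_{\alpha,n}-\gamma_\alpha)\xrightarrow{d}N\big(0,\ \alpha(1-\alpha)/\dot H^2\big),\tag{2.2}$$

where $\dot H\ne0$ is the derivative of $\gamma\mapsto H(\gamma^{-1}\boldsymbol x,\gamma\boldsymbol y)$ at $\gamma_\alpha$. Three difficulties arise in using (2.2) for many firms.

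1. The largest error can be of order $\sqrt{d/n}$. The dimension matters even though it is absent from (2.2).
2. The proof of (2.2) linearizes a sample quantile in the manner of Bahadur (1966) and Kiefer (1967). The remainder is negligible for each firm, but its maximum over firms need not be.
3. In applications, the firms being scored are the observations from which the scores are computed.

## 3 Simultaneous Quantile Inference for Efficiency Analysis

### 3.1 The Statistical Model

**Assumption 3.1.** *The observations $(\boldsymbol X_i,\boldsymbol Y_i)$, $i=1,\dots,n$, are iid, and each of their $d$ coordinates has a continuous distribution on $(0,\infty)$.*

Both $d$ and the distribution may change with $n$. No density or smooth frontier is required, and dependence among inputs and outputs is unrestricted.

Put $Z_i=(\log\boldsymbol X_i,-\log\boldsymbol Y_i)$, with law $P$ and empirical measure $P_n$. A *firm* is a point $z\in\mathbb R^d$, transformed in the same way. The points that weakly dominate $z$ form the orthant $O(z)=\{z'\mid z'\le z\}$. The hyperbolic path through $z$ becomes the line $z+t\mathbf 1$, where $t=-\log\gamma$.

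Observation $i$ enters $O(z+t\mathbf1)$ at time $\max_j(Z_{ij}-z_j)$. These entry times have the continuous distribution function $F_z(t)=P(O(z+t\mathbf1))$ and the empirical distribution function $\widehat F_z$. Hence

$$t_\alpha=-\log\gamma_\alpha=\inf\{t\mid F_z(t)>1-\alpha\},\qquad \widehat t_\alpha=-\log\widehat\gamma_{\alpha,n}=\inf\{t\mid \widehat F_z(t)>1-\alpha\}.$$

This is the univariate reduction of Daouia et al. (2017). For $0<\alpha<1$, write $O_{z,\alpha}=O(z+t_\alpha\mathbf1)$ and $\widehat O_{z,\alpha}=O(z+\widehat t_\alpha\mathbf1)$. Then $P(O_{z,\alpha})=1-\alpha$.

### 3.2 Errors, Intervals and Their Gaussian Counterparts

Define

$$U_n(z,\alpha)=\sqrt n\{1-\alpha-P(\widehat O_{z,\alpha})\},\qquad V_n(z,\alpha)=\sqrt n\{P_n(O_{z,\alpha})-(1-\alpha)\}.$$

The first is the estimation error on the probability scale. When $\dot H\neq0$, the delta method shows that (2.2) is equivalent to $U_n(z,\alpha)\xrightarrow{d}N(0,\alpha(1-\alpha))$.

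The second determines the coverage of intervals formed from neighboring orders. For $\lambda\ge0$,

$$\widehat\gamma_{\alpha-\lambda/\sqrt n,\,n}<\gamma_\alpha\le\widehat\gamma_{\alpha+\lambda/\sqrt n,\,n}\quad\Longleftrightarrow\quad-\lambda<V_n(z,\alpha)\le\lambda.\tag{3.1}$$

Here the estimator is $0$ at orders $\le0$ and $\infty$ at orders $>1$.

Let $B$ be the centered Gaussian process on orthants with covariance $P(O\cap O')-P(O)P(O')$, taken continuous in $P(O\triangle O')$. Write $B(z,\alpha)=B(O_{z,\alpha})$.

A *design* is a non-empty, non-random collection $\mathcal K$ of triples $(z,\alpha,\sigma)$ with $\sigma=\pm1$, together with real offsets $\nu(z,\alpha,\sigma)$ that are bounded below. For $Y=U_n$, $V_n$ or $B$, let

$$T(Y)=\sup_{(z,\alpha,\sigma)\in\mathcal K}\{\sigma Y(z,\alpha)-\nu(z,\alpha,\sigma)\}.$$

Examples include the error at one firm, the largest absolute error over all firms, and the largest violation of a system of bounds.

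Laws are compared in the stop-loss distance

$$\rho(Y,Y')=\sup_{t\in\mathbb R}\big|E(Y-t)_+-E(Y'-t)_+\big|.$$

Letting $t\to-\infty$ gives $|EY-EY'|\le\rho(Y,Y')$. Taking differences at $t$ and $t+\eta$ gives

$$\Pr(Y>t+\eta)\le\Pr(Y'>t)+2\rho(Y,Y')/\eta,\qquad \eta>0.\tag{3.2}$$

Thus $\rho\to0$ implies that the Lévy distance between the two laws tends to zero.

### 3.3 A Simple Illustration

An informal calculation shows why $U_n$ and $V_n$ behave differently. Among many firms, some have a dominating set that contains about $\sqrt{nd}$ fewer observations than expected. To make up the shortfall, the estimator enlarges the set by probability $h\approx\sqrt{d/n}$.

Firms with the same dominating set may enlarge it in different ways, and there can be $h^{-cd}$ such ways. Maximizing over them adds a further $\sqrt{hd\log(1/h)}$ to the largest error. The count $V_n$ is evaluated at the true set, so it has no such term. The proof of Theorem 4.1 makes this precise.

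## 4 Asymptotic Results

For $d\le n$, put

$$\varepsilon_n=\frac{d^{3/4}\{\log(en/d)\}^{1/2}}{n^{1/4}},\qquad \delta_n=\frac{d\log(en/d)}{\sqrt n}.$$

Let $\Delta^U_{n,d}$ be the supremum of $\rho(T(U_n),T(B))$ over all distributions satisfying Assumption 3.1 and all designs. Define $\Delta^V_{n,d}$ likewise. Throughout, $\tau\in(0,1)$ is fixed.

**Theorem 4.1.** *There is an absolute constant $C$ such that $\Delta^U_{n,d}\le C\varepsilon_n$ for all $d\le n$. For each $\alpha\in(0,1)$, there are $c>0$ and $d_0$ such that*

$$\Delta^U_{n,d}\ge c\,\varepsilon_n\qquad\text{for } d_0\le d\le n,$$

*even if only finite designs with zero offsets and the single order $\alpha$ are allowed. Consequently, for $d\le n$,*

$$\Delta^U_{n,d}\to0\quad\Longleftrightarrow\quad d^3\log^2n=o(n).$$

*If $\varepsilon_n\to\infty$, there are distributions and designs for which $T(U_n)$ exceeds the $(1-\tau)$-quantile of $T(B)$ with probability tending to one.*

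With one firm and fixed $d$, Theorem 4.1 gives (2.2) whenever $\dot H\ne0$, without assumptions on a density or on the frontier. The next result shows that the intervals (3.1) can be calibrated in much higher dimension.

**Theorem 4.2.** *The statements of Theorem 4.1 hold with $V_n$ in place of $U_n$ and $\delta_n$ in place of $\varepsilon_n$, the condition for convergence becoming*

$$\Delta^V_{n,d}\to0\quad\Longleftrightarrow\quad d\log n=o(\sqrt n).$$

Researchers often inspect several orders before choosing one. For a non-random set $\mathcal S$ of firms, which may be all of $\mathbb R^d$, let

$$S_n=\sup_{z\in\mathcal S,\ 0<\alpha<1}|U_n(z,\alpha)|,\qquad S=\sup_{z\in\mathcal S,\ 0<\alpha<1}|B(z,\alpha)|.$$

Let $\lambda_n$ be the $(1-\tau)$-quantile of $S_n$. With independent random signs $e_i$, let $\lambda_n^*$ be the $(1-\tau)$-quantile, given the data, of

$$S_n^*=\sup_{z\in\mathcal S,\ t\in\mathbb R}\Big|n^{-1/2}\sum_{i=1}^ne_i\{I(Z_i\in O(z+t\mathbf1))-\widehat F_z(t)\}\Big|.$$

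**Theorem 4.3.** *Let Assumption 3.1 hold.*

*(i) For $d\le n$, $\rho(S_n,S)\le C\delta_n$, where $C$ is absolute.*

*(ii) If $d\log n=o(\sqrt n)$, then $\lambda_n^*-\lambda_n\to0$ in probability, uniformly over $P$ and $\mathcal S$. For each $\eta>0$, the intervals (3.1) with $\lambda=\lambda_n^*+\eta$ cover at all $z\in\mathcal S$ and all $\alpha$ with probability at least $1-\tau-o(1)$.*

*(iii) If $d/(\sqrt n\log^2n)\to\infty$, there are finite sets $\mathcal S=\mathcal S_n$ such that, for every estimator $\widetilde\lambda_n$ and every $K>0$,*

$$\liminf_{n\to\infty}\ \sup_P\ \Pr(|\widetilde\lambda_n-\lambda_n|>K)\ge\tfrac12 .$$

Now consider the observed firms at a fixed order α. With independent standard normal multipliers $g_j$, let $\widehat\lambda_n$ be the $(1-\tau)$-quantile, given the data, of

$$\max_{i\le n}\Big|n^{-1/2}\sum_{j=1}^ng_j\{I(Z_j\in\widehat O_{Z_i,\alpha})-P_n(\widehat O_{Z_i,\alpha})\}\Big|.$$

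**Theorem 4.4.** *Let Assumption 3.1 hold, with $d$ arbitrary and $n\ge2$. Fix $\alpha\in(0,1)$ and put $\kappa_n=n^{-1/8}(\log n)^{3/2}$. The following hold with $C$ depending only on $\alpha$ and $\tau$.*

*(i) If $B$ is independent of the sample, then for all measurable $l,u:\mathbb R^d\to[-\infty,\infty]$,*

$$\Big|\Pr\{l(Z_i)\le U_n(Z_i,\alpha)\le u(Z_i)\ \forall i\}-\Pr\{l(Z_i)\le B(Z_i,\alpha)\le u(Z_i)\ \forall i\}\Big|\le C\kappa_n .$$

*(ii) The probability that the intervals (3.1) with $\lambda=\widehat\lambda_n$ cover at all $n$ observed firms differs from $1-\tau$ by at most $C\kappa_n$.*

Some limits on these results should be noted.

- The lower bounds are worst-case statements and use selected collections of firms. Those in Theorems 4.1 and 4.2 persist for smooth positive densities on production sets with smooth frontiers (Remark A.1).
- Theorems 4.1–4.3 locate critical values to within a vanishing margin. Exact coverage without a margin is asserted only in Theorem 4.4.
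- A factor $\log^3n$ separates parts (ii) and (iii) of Theorem 4.3, and the rate $\kappa_n$ is not claimed to be optimal.

## 5 Recommendations for Practice

Studies that score the observed firms can use Theorem 4.4(ii). It requires no bandwidth and no estimate of $\dot H$. Since the intervals hold jointly, two firms with disjoint intervals may be declared different even if they were selected after looking at the data.

For statements about hypothetical firms, or about an order chosen after the fact, Theorem 4.3(ii) applies when $d\log n$ is small relative to $\sqrt n$. Theorems 4.1 and 4.2 give a worst-case reason to prefer (3.1) to intervals built from the normal approximation of the estimator. These recommendations are asymptotic; performance in very small samples is not examined here.

## 6 Summary and Conclusions

For iid data with continuous marginals, whether the hyperbolic quantile estimator escapes the curse of dimensionality depends on which firms are evaluated. For the observed firms at a fixed order, joint inference is valid in every dimension. For arbitrary collections of firms, the normal approximation to the largest error is uniformly valid exactly when $d^3\log^2n=o(n)$. Passing to order-statistic intervals changes this condition to $d\log n=o(\sqrt n)$.

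## A Appendix

Write $G_n=\sqrt n(P_n-P)$ and $\|G_n\|=\sup_O|G_n(O)|$. Let

$$\omega_n(h)=\sup\{|G_n(O)-G_n(O')|\ \mid\ P(O\triangle O')\le h\},$$

and define $\omega(h)$ in the same way from $B$. Outer expectations are understood where needed. The constants $C,c>0$ are absolute, except that they may depend on α in the lower bounds and on α and τ in the proof of Theorem 4.4. Note that $\delta_n\le C\varepsilon_n$.

The following standard facts are used. The first two hold because orthants have Vapnik–Chervonenkis dimension $d$.

**(F1)** For $0<h\le1$, there is a net of at most $(C/h)^d$ orthants within $h$ of every orthant, in the distance $P(O\triangle O')$ (Haussler, 1995).

**(F2)** For $0<h\le1$,

$$E\omega(h)\le C\sqrt{hd\log(e/h)},\qquad E\omega_n(h)\le C\sqrt{hd\log(e/h)}+Cd\log(e/h)/\sqrt n .$$

These are Dudley's entropy bound and Corollary 5.1 of Chernozhukov et al. (2014). In particular, $E\|G_n\|\le C\sqrt d$ for $d\le n$.

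**(F3)** If $Y=\sup_fG_nf$ over functions with $|f|\le1$ and $Pf^2\le h$, then (Klein and Rio, 2005)

$$\Pr(|Y-EY|\ge y)\le2\exp\Big\{-\frac{cy^2}{h+(EY+y)/\sqrt n}\Big\}.$$

**(F4)** If $Y$ is an almost surely finite supremum of centered, jointly Gaussian variables with variances at most $1/4$, then $\Pr(|Y-EY|>y)\le2e^{-2y^2}$, and

$$\Pr(Y\le t+\eta)\ge\Phi\big(\Phi^{-1}(\Pr(Y\le t))+2\eta\big),$$

where Φ is the standard normal distribution function (Boucheron et al., 2013).

**(F5)** If $Y$ is a centered Gaussian vector in $\mathbb R^N$, $N\ge2$, with variances at least $v>0$, then $\Pr(Y\le y+\eta\mathbf1)-\Pr(Y\le y)\le C\eta\sqrt{(\log N)/v}$. This is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).

The first lemma uses the smooth maximum $\Lambda_\beta(w)=\beta^{-1}\log\sum_ae^{\beta w_a}$, as in Chatterjee (2005). On $\mathbb R^M$ it satisfies $\max w\le\Lambda_\beta(w)\le\max w+\beta^{-1}\log M$.

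**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be iid centered vectors in $[-1,1]^M$ with covariance $\Sigma$, and let $\Gamma\sim N(0,\Sigma)$. For every $w\in\mathbb R^M$,*

$$\Big|E\max\Big(w+n^{-1/2}\sum_i\xi_i\Big)-E\max(w+\Gamma)\Big|\le\frac{34\log M}{\sqrt n}.$$

**Proof.** Assume $M\ge2$ and set $\beta=\sqrt n/20$. Let $\psi(w,v)=E\Lambda_\beta(w+\sqrt v\,\Gamma)$ and $\pi(w,v)=\nabla_w\psi(w,v)$. The argument $v$ is suppressed while it is fixed. The vector π is a positive probability vector, and

$$\pi_a(w+x)\le e^{2\beta\|x\|_\infty}\pi_a(w),\qquad0\le x'\nabla^2\psi(w)x\le\beta\sum_a\pi_a(w)x_a^2.\tag{A.1}$$

Also $\partial_v\psi=\frac12\operatorname{tr}(\Sigma\nabla^2\psi)\in[0,\beta/2]$. Each $\partial_a\Lambda_\beta=\exp(\beta w_a-\beta\Lambda_\beta)$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each $\pi_a$ is log-concave in $w$.

*Step 1: a Taylor bound.* Fix $y$, and let $\|x\|_\infty\le n^{-1/2}$. Write $\pi=\pi(y)$, $A=\nabla^2\psi(y)$, and

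$$s_a=(Ax)_a/\pi_a,\qquad \mathcal I=\sum_a\pi_as_a^2 .$$

Then $\sum_a\pi_as_a=0$, and $|s_a|\le1/10$ by (A.1).

For $0\le t\le1$, let $e(t)=\pi(y+tx)-\pi-tAx$. Log-concavity gives $\pi_a(y+tx)\le\pi_ae^{ts_a}$, so $e_a(t)\le t^2\pi_as_a^2$. The coordinates of $e(t)$ sum to zero, and therefore $\|e(t)\|_1\le2t^2\mathcal I$. Integrating $e(t)'x$ over $t$, and separately pairing $e(1)$ with $s$, gives

$$\big|\psi(y+x)-\psi(y)-\pi'x-\tfrac12x'Ax\big|\le\frac{\mathcal I}{20\beta},\qquad\pi(y+x)'s\ge\tfrac45\mathcal I.\tag{A.2}$$

*Step 2: absorbing the remainder.* Define

$$\Psi_+(w,v)=\inf_u\{\psi(w-u,v)+\Lambda_{2\beta}(u)\},\qquad\Psi_-(w,v)=\sup_u\{\psi(w+u,v)-\Lambda_{2\beta}(u)\}.$$

Since $\psi(w+u)\le\psi(w)+\max u$, and $u=0$ is allowed,

$$\psi-\frac{\log M}{2\beta}\le\Psi_-\le\psi\le\Psi_+\le\psi+\frac{\log M}{2\beta}.\tag{A.3}$$

Both extrema are attained. The objectives are unchanged when a constant is added to $u$, so take $\max u=0$. The first objective is then at least $\min w-\min u$, and so is coercive. The derivative of the second in $u_a$ is at least $e^{\beta u_a}\pi_a(w)-e^{2\beta u_a}$, which is positive when $u_a<\beta^{-1}\log\pi_a(w)$. Thus the supremum may also be restricted to a compact set.

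Let $u$ be an optimizer. Put $y=w-u$ for $\Psi_+$, and $y=w+u$ for $\Psi_-$. In both cases the first-order condition is $\nabla\Lambda_{2\beta}(u)=\pi(y)$. When $w$ moves to $w+x$, use the trial point $u+s/(6\beta)$. For this point,

$$\Lambda_{2\beta}\Big(u+\frac s{6\beta}\Big)-\Lambda_{2\beta}(u)=\frac1{2\beta}\log\sum_a\pi_ae^{s_a/3}\le\frac{\mathcal I}{18\beta}.$$

On the segment from $y+x$ to $y+x-s/(6\beta)$, the weights are at most $2\pi_a$ by (A.1). Taylor's theorem, convexity and (A.2) therefore give

$$\psi\Big(y+x-\frac s{6\beta}\Big)\le\psi(y+x)-\frac{2\mathcal I}{15\beta}+\frac{\mathcal I}{36\beta},\qquad\psi\Big(y+x+\frac s{6\beta}\Big)\ge\psi(y+x)+\frac{2\mathcal I}{15\beta}.$$

Because $\frac1{20}+\frac1{18}+\frac1{36}=\frac2{15}$, it follows that

$$\Psi_+(w+x)-\Psi_+(w)\le\pi'x+\tfrac12x'Ax,\qquad\Psi_-(w+x)-\Psi_-(w)\ge\pi'x+\tfrac12x'Ax.\tag{A.4}$$

In each inequality, π and $A$ are evaluated at the corresponding $y$, which does not depend on $x$.

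*Step 3: a Poisson number of terms.* Extend $(\xi_i)$ to an infinite iid sequence. Let $N_t$ be an independent Poisson process of rate $n$, and put $W_t=w+n^{-1/2}\sum_{i\le N_t}\xi_i$. For $v>0$, (A.4) gives

$$nE\{\Psi_+(w+\xi_1/\sqrt n,v)-\Psi_+(w,v)\}\le\partial_v\psi(y,v)\le\liminf_{h\downarrow0}\frac{\Psi_+(w,v)-\Psi_+(w,v-h)}h .$$

The last inequality follows by using the same $u$ at $v-h$.

The function $\Psi_+$ is Lipschitz in both arguments. By Fatou's lemma, the continuous function $t\mapsto E\Psi_+(W_t,1-t)$ has a nonpositive upper right derivative on $[0,1)$, so it is nonincreasing. With all inequalities reversed, the same argument shows that $E\Psi_-(W_t,1-t)$ is nondecreasing. Comparing $t=0$ with $t=1$ and using (A.3) yields

$$|E\max W_1-E\max(w+\Gamma)|\le\frac{3\log M}{2\beta}=\frac{30\log M}{\sqrt n}.$$

*Step 4: a fixed number of terms.* Let $m(k)=E\max(w+n^{-1/2}\sum_{i\le k}\xi_i)$, and let $a^*$ be the first index attaining this maximum. Jensen's inequality, exchangeability and the sub-Gaussian maximal inequality give

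$$0\le m(k)-m(k-1)\le\frac{E\xi_{k,a^*}}{\sqrt n}=\frac{E\sum_{i\le k}\xi_{i,a^*}}{k\sqrt n}\le\sqrt{\frac{2\log M}{kn}} .$$

Since $E|\sqrt{N_1}-\sqrt n|\le1$, it follows that $|Em(N_1)-m(n)|\le2\sqrt{2(\log M)/n}\le4(\log M)/\sqrt n$. □

**Lemma A.2.** *Let $d\le n$. For any family of orthants $O_k$, signs $\sigma_k$, and offsets $\nu_k$ that are bounded below,*

$$\rho\Big(\sup_k\{\sigma_kG_n(O_k)-\nu_k\},\ \sup_k\{\sigma_kB(O_k)-\nu_k\}\Big)\le C\delta_n .$$

**Proof.** Replace each orthant by a nearby member of the net (F1) with $h=d/n$. By (F2), this changes each supremum by at most $C\delta_n$ in $L^1$. For each net member and sign, retain the infimum of the associated offsets. After subtracting $t$ and adding a zero coordinate, the positive part of the supremum is a maximum of $M$ terms, with $\log M\le Cd\log(en/d)$. Now apply Lemma A.1. □

The lower bounds in Theorems 4.1 and 4.2 use the following construction.

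**Definition A.1.** *A cell model has $k\le(d-1)/2$ blocks of $L$ cells. Each observation has a continuously distributed depth $R\in[-2,2]$ and belongs to at most one cell. If it belongs to none, then $Z=R\mathbf1$. If it belongs to cell $a$ of block $j$, then $10a$ and $10(L+1-a)$ are added to coordinates $2j-1$ and $2j$ of $R\mathbf1$. A selection $(a_1,\dots,a_k)$ defines the firm with $z_{2j-1}=10a_j$, $z_{2j}=10(L+1-a_j)$, and all other coordinates zero.*

Such a model satisfies Assumption 3.1. The entry time is $R$ for an observation in no cell, and $R+10|a-a_j|$ for one in cell $a$ of block $j$. Hence, for $t\le2$, the set $O(z+t\mathbf1)$ contains exactly those observations of depth at most $t$ that lie in a selected cell or in no cell.

In both lower bounds, set

$$b=\tfrac12\min(\alpha,1-\alpha),\qquad m=\min(\lfloor d/5\rfloor,\lfloor n/K\rfloor),\qquad L=\lfloor(n/m)^{1/3}\rfloor.$$

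The constant $K$ is chosen large, depending on α. Then $d_0$ is chosen so that $m$ exceeds a large constant. Once these choices are made, $m\ge cd$ and $\log L\ge c\log(en/d)$. All other constants in the two arguments are independent of $K$.

**Proof of Theorem 4.1.** *Upper bound.* Almost surely, no two observations share a value in any coordinate. The boundary of any orthant then contains at most $d$ observations. Therefore, for all $z$ and α,

$$0<P_n(\widehat O_{z,\alpha})-(1-\alpha)\le d/n,\qquad|U_n(z,\alpha)-G_n(\widehat O_{z,\alpha})|\le d/\sqrt n.\tag{A.5}$$

The orthants $O_{z,\alpha}$ and $\widehat O_{z,\alpha}$ lie on one path. Their probabilities differ by $|U_n|/\sqrt n\le(\|G_n\|+\sqrt d)/\sqrt n$. Divide the path between them into steps of probability at most $h=\sqrt{d/n}$. This gives

$$\sup_{z,\alpha}|U_n-V_n|\le d/\sqrt n+(2+\|G_n\|/\sqrt d)\,\omega_n(h).$$

By (F2) and (F3), $E\|G_n\|^2\le Cd$ and $E\omega_n(h)^2\le C\varepsilon_n^2$. The Cauchy–Schwarz inequality then gives $E\sup|U_n-V_n|\le C\varepsilon_n$. Lemma A.2, applied to $V_n(z,\alpha)=G_n(O_{z,\alpha})$, completes the upper bound.

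*Lower bound.* Use a cell model with $m$ *coarse* blocks and $m$ *fine* blocks. Depths are uniform on the intervals shown.

| Part | Probability | Depth |
|---|---|---|
| Cells 1 and 2 of each coarse block (the others are empty) | $b/m$ each | $[-2,-1]$ |
| All cells of each fine block | $b/(mL)$ each | $[0,1]$ |
| No cell | $1-\alpha-b-b/L$ | $[-2,-1]$ |
| No cell | $b/L$ | $[-1,0]$ |
| No cell | $\alpha-2b$ | $[1,2]$ |

The design consists of all selections of non-empty cells, with $\sigma=-1$. For every such firm,

$$F_z(t)=1-\alpha+bt/L\qquad(|t|\le1),$$

so $t_\alpha=0$. Both $T(V_n)$ and $T(B)$ are maxima over the $2^m$ coarse selections alone. The two coarse cells of a block have $B$-values whose difference has variance $2b/m$. Hence

$$w:=ET(B)=\sqrt{bm/\pi}.$$

Let $\bar x=b\sqrt n/L$. For $0\le x\le\bar x$, let $J(x)$ be the maximum, over fine selections, of $-G_n$ on the part of the selected fine cells with depth at most $x/\bar x$. Each of these sets has probability $x/\sqrt n$.

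If $G_n(O(z+(x/\bar x)\mathbf1))\le-x$, then $\widehat F_z(x/\bar x)\le1-\alpha$, and so $-U_n(z,\alpha)\ge x$. Coarse and fine cells are selected separately, and thus

$$T(V_n)+J(x)\ge x\quad\Longrightarrow\quad T(U_n)\ge x.\tag{A.6}$$

Put $j(x)=(mx\log L/\sqrt n)^{1/2}$ and $r=j(w/2)$. Then $r$ is a constant multiple of $m^{3/4}(\log L)^{1/2}n^{-1/4}$, and

$$\frac{m\log L}{\sqrt n}\le C(m/n)^{1/4}(\log L)^{1/2}\,r.\tag{A.7}$$

The factor multiplying $r$ is arbitrarily small for large $K$.

Consider $J(x)$ with $B$ in place of $G_n$. Within a block, the differences between cells are distributed as those of $L$ independent normal variables with variance $x/(m\sqrt n)$. The mean of this Gaussian version therefore lies between $cj(x)$ and $Cj(x)$. By Lemma A.1 and (A.7), the same is true of $EJ(x)$ for $w/2\le x\le\bar x$.

Moreover, $j(x)^2/(x/\sqrt n)=m\log L$, and $\sqrt n\,j(x)\ge m\log L$ by (A.7). Hence (F3) gives a constant $c_1>0$ such that

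$$\Pr\{J(x)<c_1r\}\le2L^{-cm},\qquad w/2\le x\le\bar x.\tag{A.8}$$

Integrate (A.6) over this range, use (A.8), and then replace $T(V_n)$ by $T(B)$ using Lemma A.1. The result is

$$\begin{aligned}E(T(U_n)-w/2)_+\ge{}&E(T(B)-w/2+c_1r)_+\\&-E(T(B)-\bar x+c_1r)_+-2\bar xL^{-cm}-Cm/\sqrt n .\end{aligned}$$

For large $m$, (F4) gives $\Pr\{T(B)>w/2\}\ge1/2$. The first term on the right is then at least $E(T(B)-w/2)_++c_1r/2$.

It remains to compare the three subtracted terms with $r\ge c\sqrt m\,(m/n)^{1/4}$.

- For large $K$, $\bar x\ge b\sqrt m\,(n/m)^{1/6}\ge2(w+c_1r)$. By (F4), the first is at most $C\exp\{-c(n/m)^{1/3}\}$.
- For large $m$ and $K$, $L^{-cm}\le m/n$. The second and third are then each at most $C\sqrt m\,(m/n)^{1/2}$.

Their sum is at most $c_1r/4$ for large $K$. Thus $\rho(T(U_n),T(B))\ge c_1r/4\ge c\varepsilon_n$.

*Remaining assertions.* For $d\le n$, the condition $\varepsilon_n\to0$ is equivalent to $d^3\log^2n=o(n)$. It holds automatically along indices with $d<d_0$. This proves the stated equivalence.

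If $\varepsilon_n\to\infty$, then $m\to\infty$ and $r\to\infty$. Lemma A.1 and (A.7) give $ET(V_n)\ge w-c_1r/4$. Changing one observation changes $T(V_n)$ by at most $n^{-1/2}$, so its variance is bounded. Taking $x=w+c_1r/2$ in (A.6) and (A.8) shows that $\Pr\{T(U_n)\ge x\}\to1$. By (F4), the $(1-\tau)$-quantile of $T(B)$ is $w+O(1)$. □

**Proof of Theorem 4.2.** The upper bound is Lemma A.2.

For the lower bound, put $A=1000$ and $\mu=\log L/(2A\log(2A)+2)$. Use $m$ blocks in which each cell has probability $\mu/n$ and depth uniform on $[-2,-1]$. Observations in no cell have depth uniform on $[-1,1]$. For large $K$, we have $1\le\mu\le n/(2A)$, and the cells have total probability at most $b$. Take all selections, with $\sigma=1$. Then $O_{z,\alpha}$ consists of the selected cells and a part common to all firms.

Let $N_1,\dots,N_L$ be the counts in one block, and let $k=\lceil A\mu\rceil$. Then

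$$\Pr(N_a=k)\ge(\mu/k)^ke^{-2\mu}\ge(2A)^{-2A\mu}e^{-2\mu}=1/L .$$

Multinomial counts satisfy $\Pr(N_a<k\ \forall a)\le\prod_a\Pr(N_a<k)$ (Mallows, 1968). Hence $E\max_aN_a\ge A\mu/2$. It follows that

$$ET(V_n)\ge\frac{499\,m\mu}{\sqrt n},\qquad ET(B)\le m\sqrt{\frac{2\mu\log L}n}\le\frac{175\,m\mu}{\sqrt n}.$$

The difference is at least $c\delta_n$. Both statistics have bounded variance, which proves the assertion for $\delta_n\to\infty$. Finally, for $d\le n$, the condition $\delta_n\to0$ is equivalent to $d\log n=o(\sqrt n)$. □

**Remark A.1.** In the original units, each of these two distributions is a weak limit of distributions with smooth positive densities on a sufficiently large compact production set with a smooth frontier. Fix $n$ and $d$. The limit has continuous marginals, so orthant probabilities converge uniformly. Each limiting $F_z$ is strictly increasing near $t_\alpha$, so the quantiles converge as well. Because the designs are finite, the bounded variables $T(U_n)$ and $T(V_n)$ converge in law, and the Gaussian covariances converge. The lower bounds therefore also hold within this smooth class.

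**Proof of Theorem 4.3.** (i) Let $u_1\le\dots\le u_n$ be the values of $F_z$ at the entry times. The usual formula for the Kolmogorov–Smirnov statistic gives

$$\sup_\alpha|U_n(z,\alpha)|=\sqrt n\max_k\max\Big\{\frac kn-u_k,\ u_k-\frac{k-1}n\Big\}=\sup_t|G_n(O(z+t\mathbf1))|.\tag{A.9}$$

Also $\sup_\alpha|B(z,\alpha)|=\sup_t|B(O(z+t\mathbf1))|$. Apply Lemma A.2.

(ii) In $S_n^*$, replace $\widehat F_z$ by $F_z$. The change is at most $|n^{-1/2}\sum_i e_i|\,\|G_n\|/\sqrt n$, which has mean at most $C\sqrt{d/n}$. Next, pass to the net used in Lemma A.2. By desymmetrization and (F2), this costs at most $C\delta_n$ in $L^1$.

After these changes, $(S_n^*-t)_+$ is a maximum of $M$ terms of the form $w_a+n^{-1/2}\sum_ie_if_a(Z_i)$. Here $Pf_a=0$, $|f_a|\le1$, and $\log M\le Cd\log(en/d)$. Let $Y$ be the expectation of this maximum given the data. Lemma A.1 applies to the iid vectors $(e_if_a(Z_i))_a$. Together with (F2), it gives $|EY-E(S-t)_+|\le C\delta_n$.

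Define $Y_i$ by omitting the $i$th summand. Let $a^*$ be the maximizing index in the full sum, and let $E_e$ denote expectation given the data. Then

$$0\le Y-Y_i\le n^{-1/2}E_e\{e_if_{a^*}(Z_i)\}\le n^{-1/2}E_e\big|E_e(e_i\mid a^*)\big| .$$

By Pinsker's inequality, $E_e[\{E_e(e_i\mid a^*)\}^2]$ is at most twice the mutual information of $e_i$ and $a^*$. The signs are independent, so these informations sum to at most $\log M$. The Efron–Stein inequality gives

$$\operatorname{VAR}(Y)\le\sum_iE(Y-Y_i)^2\le\frac{2\log M}n\le C\delta_n^2.$$

Consequently,

$$\sup_tE\big|E_e(S_n^*-t)_+-E(S-t)_+\big|\le C\delta_n.\tag{A.10}$$

Let λ be the $(1-\tau)$-quantile of $S$. By (F4), for each $\eta>0$ there is a $\zeta>0$, depending only on η and τ, such that

$$\Pr(S>\lambda+\eta)\le\tau-\zeta,\qquad\Pr(S>\lambda-\eta)\ge\tau+\zeta .$$

Part (i) and (3.2) now imply $|\lambda_n-\lambda|\le2\eta$ for large $n$. The same differencing, with (A.10) applied at $\lambda\pm\eta$ and $\lambda\pm2\eta$, gives $\Pr(|\lambda_n^*-\lambda|>2\eta)\to0$. All of these bounds are uniform in $P$ and $\mathcal S$. The coverage statement follows from (3.1), because (A.9) implies $|V_n(z,\alpha)|\le S_n$ for all $z\in\mathcal S$ and all α.

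(iii) The argument uses priors with matching moments, following Lepski et al. (1999), Cai and Low (2011), and Wu and Yang (2016).

Let $m=\min(d-1,\lfloor n^{2/3}\rfloor)$. For $\mu\in[\frac12,\frac32]^m$, define a distribution as follows. With probability $\mu_j/n$, an observation belongs to cell $j$. In that case $Z=R\mathbf1$ with $10$ added to coordinate $j$, where $R$ is uniform on $[(j-1)/m,j/m]$. Otherwise $Z=R\mathbf1$ with $R$ uniform on $[1,2]$. Take $\mathcal S=\{0,10\}^m\times\{0\}^{d-m}$.

Each orthant along these paths consists of some whole cells, at most one partial cell, and an initial depth interval of the remaining observations. Every union of whole cells occurs.

Let $N_j$ be the cell counts. Uniformly in μ, the depth intervals contribute $O_p(1)$ to $G_n$ by the Dvoretzky–Kiefer–Wolfowitz inequality. A partial cell contributes at most $(\max_jN_j+2)/\sqrt n=o_p(1)$. Also $\sum_j(N_j-\mu_j)=O_p(\sqrt m)$. Hence, by (A.9),

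$$S_n=n^{-1/2}\sum_j(\mu_j-N_j)_++O_p(1).$$

The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall, 1984). Conditioning on the total count shows that $(N_j)$ is within $2m/n$ of independent Poisson variables with means $\mu_j$. Therefore, uniformly in μ,

$$\lambda_n=n^{-1/2}\sum_jg(\mu_j)+O(1),\qquad g(x)=xe^{-x}\{1+(x-1)_+\}.$$

Let $k=2\lceil\log n\rceil$. There are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ with the same first $k$ moments and with $\int|u|\,d(\Pi_1-\Pi_0)\ge c/k$ (Cai and Low, 2011, Lemma 1). Draw $\mu_j=1+u_j/k$, with the $u_j$ iid from one of these measures.

The derivative of $xe^{-x}$ vanishes at $1$. Thus $g(1+u/k)$ equals $|u|/(2ek)$, plus a quadratic polynomial in $u$, plus $O(k^{-3})$. Under the two priors, $\lambda_n$ is therefore within $O_p(1)$ of two numbers whose difference is at least $cm/(k^2\sqrt n)$. This tends to infinity.

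Expand the Poisson probabilities with mean $1+h$ in powers of $h$. The coefficient sequence of $h^l$ has $\ell^1$ norm at most $2^l/l!$. The two Poisson mixtures for one cell thus differ in total variation by at most $\sum_{l>k}(2/k)^l/l!=o(1/n)$. Given the counts, the law of the sample does not depend on μ. The two marginal laws of the sample are consequently at total variation distance $o(1)$.

Comparing $\widetilde\lambda_n$ with the midpoint of the two numbers defines a test between the priors. Its two error probabilities sum to at least $1-o(1)$, which proves (iii). □

**Proof of Theorem 4.4.** Assume that $n$ is large, and put $\beta=n^{1/8}$. Write $O_i=O_{Z_i,\alpha}$, $V=(G_n(O_i))_{i\le n}$ and $\Gamma=(B(O_i))_{i\le n}$. For real measurable offsets, let

$$T(w)=\max_{i,\sigma}\{\sigma w_i-\nu(Z_i,\sigma)\}.$$

*Step 1: comparison at a stable random threshold.* Let $D$ be a function of the sample. Suppose there are functions $D_j$, not depending on $Z_j$, such that $\sum_j|D-D_j|\le\beta\log n$. The claim is that

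$$\big|\Pr\{T(V)\le D\}-\Pr\{T(\Gamma)\le D\}\big|\le C\kappa_n.\tag{A.11}$$

The proof uses the interpolation of Chernozhukov et al. (2013), but removes firm $j$ before expanding in observation $j$.

Let $\Lambda(w)$ be the smooth maximum, with parameter β, of the $2n$ terms in $T(w)$. Let $\Lambda^j(w)$ omit the two terms for firm $j$, and let $\pi_j(w)$ be their total weight, so that $\sum_j\pi_j=1$. Fix a smooth nonincreasing $f$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$\phi=f(\beta(\Lambda-D)),\qquad\phi_j=f(\beta(\Lambda^j-D_j)).$$

For $k\le3$, the absolute values of the $k$th partial derivatives of either function sum to at most $C\beta^k$. Moreover, $\|\nabla\Lambda-\nabla\Lambda^j\|_1\le2\pi_j$ and $\beta(\Lambda-\Lambda^j)=-\log(1-\pi_j)$. Since $f'$ is bounded and Lipschitz,

$$\sum_j\|\nabla\phi-\nabla\phi_j\|_1\le C\sum_j(\beta\pi_j+\beta^2|D-D_j|)\le C\beta^3\log n.\tag{A.12}$$

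Take iid copies $B_j$ of $B$, independent of the sample. Define the $n$-vectors

$$\xi_j=n^{-1/2}\big(I(Z_j\in O_i)-1+\alpha\big)_i,\qquad\zeta_j=n^{-1/2}(B_j(O_i))_i .$$

Let $\chi_j=\xi_j\sin\theta+\zeta_j\cos\theta$, with derivative $\dot\chi_j$ in θ, and let $W=\sum_j\chi_j$. Then

$$\frac d{d\theta}E\phi(W)=\sum_jE\{\nabla\phi(W)'\dot\chi_j\}.$$

Since $E\max_j\|\dot\chi_j\|_\infty\le C\sqrt{(\log n)/n}$, (A.12) shows that replacing φ by $\phi_j$ in each term costs at most $C\kappa_n$ in total.

Expand $\nabla\phi_j(W)$ to first order about $W-\chi_j$, and condition on $(Z_l,B_l)_{l\ne j}$. This fixes $\phi_j$ and the coordinates $i\ne j$ of $W-\chi_j$, which are the only ones that $\phi_j$ uses. On those coordinates, $\xi_j$ and $\zeta_j$ are conditionally independent and centered, with equal covariance matrices. Thus $\dot\chi_j$ and $\chi_j\dot\chi_j'$ have conditional mean zero there, and the terms of order zero and one vanish. The remainders total at most

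$$Cn\beta^3\{(\log n)/n\}^{3/2}=C\kappa_n .$$

Integrating over $0\le\theta\le\pi/2$ gives $|E\phi(V)-E\phi(\Gamma)|\le C\kappa_n$. This remains true when a constant is added to $D$. The function φ lies between the indicators of $\{T\le D-\log(2n)/\beta\}$ and $\{T\le D+1/\beta\}$. By (F5), applied conditionally on the sample, shifts of this size change the Gaussian probability by at most $C\kappa_n$. This proves (A.11).

*Step 2: part (i).* Given $Z_i$, the values of $F_{Z_i}$ at the other $n-1$ entry times are iid uniform. Apply the Dvoretzky–Kiefer–Wolfowitz inequality, and Bernstein's inequality on a grid of mesh $1/n$. With probability at least $1-C/n$, the following hold along all $n$ paths:

- $|G_n|\le C\sqrt{\log n}$;
- $G_n$ oscillates by at most $C(\log n)^{3/4}n^{-1/4}$ over probability increments of order $\sqrt{(\log n)/n}$.

Almost surely there are no tied entry times on these paths, so (A.5) holds on them with $1$ in place of $d$. Thus, on the same event,

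$$\max_i|U_n(Z_i,\alpha)-V_i|\le C(\log n)^{3/4}n^{-1/4}.$$

For finite $l$ and $u$, part (i) follows from (A.11) with constant $D$, together with (F5). Infinite endpoints follow by passing to the limit.

*Step 3: part (ii).* Take zero offsets. Condition on $Z_i$ and $Z_k$, and apply Hoeffding's inequality. With probability at least $1-C/n$,

$$\max_{i,k}|(P_n-P)(O_i\cap O_k)|\le C\sqrt{(\log n)/n}.$$

The sets $O_i$ and $\widehat O_{Z_i,\alpha}$ are nested, so $P_n(O_i\triangle\widehat O_{Z_i,\alpha})$ obeys a bound of the same order. On this event, the conditional covariance matrices of Γ and of the multiplier vector differ entrywise by at most $C\sqrt{(\log n)/n}$.

By Gaussian interpolation, the two conditional expectations of φ, for constant $D$, differ by at most $C\beta^2\sqrt{(\log n)/n}$. By (F5), the conditional distribution functions of the two maxima then differ by at most $C_1\kappa_n$ everywhere.

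Let $Q$ be the conditional quantile function of $\max_i|\Gamma_i|$, whose conditional law is continuous. Let $D^-$ be the average of $Q$ over the interval of length $\kappa_n$ ending at $1-\tau-C_1\kappa_n$. Let $D^+$ be its average over the interval of the same length starting at $1-\tau+C_1\kappa_n$. Then $D^-\le\widehat\lambda_n\le D^+$ on the event above, and

$$\Pr\{T(\Gamma)\le D^\pm\}=1-\tau+O(\kappa_n).$$

Define $D_j^\pm$ by omitting firm $j$ from the maximum; these do not depend on $Z_j$. Omitting a firm can only lower the quantile function, whose integral is the mean. Hence

$$\sum_j|D^\pm-D_j^\pm|\le\frac1{\kappa_n}E\Big\{\sum_j\big(\max_i|\Gamma_i|-\max_{i\ne j}|\Gamma_i|\big)\ \Big|\ Z_1,\dots,Z_n\Big\}\le\frac{C\sqrt{\log n}}{\kappa_n},$$

because at most one summand is nonzero. The right side is below $\beta\log n$. So (A.11) applies to $D^+$ and to $D^--1/n$. Together with (3.1) and (F5), this proves part (ii). □
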